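# On the Price of Asymmetric Initialization in Temporal Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear recurrent neural network (RNN) fitted to short sequences from a memoryless teacher is known to extrapolate to all lengths if its initialization is exactly symmetric. We determine how much is lost when the symmetry is only approximate. In the over-parametrized regime, for almost every symmetric initialization and almost every direction of perturbation, gradient flow started at distance $\epsilon$ reaches zero loss with extrapolation error $\Theta(\epsilon^\gamma)$, where $0<\gamma<1$. Early stopping does not help. The exponent is given by an explicit polynomial approximation problem on the eigenvalues that the symmetric solution leaves unused. We compute its worst case in closed form and show that it can be arbitrarily close to zero, even for stable models. The cause is a conservation law which, combined with complementary slackness, amplifies asymmetry during training.

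## 1 INTRODUCTION

Recurrent models are routinely run on sequences longer than those they were trained on. When the width $d$ of a model is at least the training length $k$, the data do not determine its behavior on such sequences. Any success must then come from the implicit bias of the training algorithm.

Cohen-Karlik et al. (2022) established such a bias for linear RNNs with weights $(A,B,C)$ and a memoryless teacher of gain $w^*>0$. If $A=A^\top$ and $B=C^\top$ at initialization and $k\ge3$, every zero-loss limit of gradient descent (GD) extrapolates. The learned matrix $A$ need not vanish. Instead, its nonzero eigenvalues become disconnected from the input and output, a phenomenon they call complementary slackness. We call these the *slack eigenvalues*.

Exact symmetry is a measure-zero condition, so it matters what happens close to it. The same authors observed nearly symmetric weights in experiments and suggested that conservation laws are responsible. There is also a simple reason for optimism. Transposing a system does not change its impulse response, so an antisymmetric perturbation of size $\epsilon$ has only an $O(\epsilon^2)$ effect on that response at any fixed training time.

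We show that the effect at convergence is much larger. For $d\ge k\ge3$, almost every symmetric initialization and almost every direction of perturbation, the extrapolation error at training time $t$ is

$$\Theta\Big(\frac1{1+t}+\epsilon^\gamma\Big),\qquad \gamma=1-\min_{\deg P\le k-3}\ \max_i\big|1-(w^*+\mu_i^2)P(\mu_i)\big|\in(0,1),$$

where the $\mu_i$ are the slack eigenvalues of the unperturbed run. Eigenvalues with no influence on the symmetric solution's output thus determine how fragile that solution is. If they lie in $[-R,R]$, the worst exponent is

$$\gamma^*=1-\frac1{T_{\lfloor (k-1)/2\rfloor}(1+2w^*/R^2)},$$

where $T_q$ is the Chebyshev polynomial. Wide random symmetric initializations of spectral radius $R$ do asymptotically no better. Moreover, training enlarges the asymmetry $|B-C^\top|$ from $O(\epsilon)$ to $\Omega(\epsilon^{\gamma/2})$.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 analyzes the dynamics near a symmetric solution. Section 5 proves the error law, allowing teachers with memory. Section 6 shows that its hypotheses hold almost everywhere for a memoryless teacher, and Section 7 finds the worst exponent.

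## 2 RELATED WORK

The closest work is that of Cohen-Karlik et al. (2022) and its extension by Cohen-Karlik et al. (2023) to symmetric teachers of dimension $n<k/2$. The latter paper also shows that small loss implies approximate extrapolation, and that small random initialization can lead to an approximately balanced point. The extrapolation guarantees of both papers assume exact symmetry. To our knowledge, the dependence of the error on the initial asymmetry was not known.

Other studies of implicit bias in linear recurrent models concern infinite width (Emami et al., 2021), specially chosen training examples (Slutzky et al., 2024) and large learning rates (Kamber and Parhi, 2026). The effect studied here occurs at finite width, on the population loss, with infinitesimal steps.

Our proof borrows from the theory of diagonal linear networks. There, an inverse hyperbolic sine turns training into an exact mirror flow (Woodworth et al., 2020), and the recovery error is a fractional power of the initialization *scale* (Wind et al., 2023; sharp bounds are due to Matt and Stöger, 2025). Those results use fixed features. In a dense RNN the eigenvalues and eigenvectors both move. We show that a mirror description nevertheless holds up to a bounded error. The motion of the eigenvectors produces the term $w^*$ in the formula for $\gamma$.

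The conservation law we use is an instance of the general link between symmetries and conserved quantities (Kunin et al., 2021). Its zero set is the class of Euclidean norm balanced realizations (Helmke and Moore, 1994). That symmetry slows down over-parametrized training while imbalance speeds it up was shown for matrix sensing by Xiong et al. (2024).

## 3 LINEAR RNNS AND THEIR SLACK EIGENVALUES

A linear RNN has parameters $\theta=(A,B,C)\in\mathbb R^{d\times d}\times\mathbb R^{d\times1}\times\mathbb R^{1\times d}$ and impulse response $h_j=CA^jB$. The teacher has impulse response

$$h_j^*=\sum_{a=1}^n w_a\mu_a^j,$$

with $w_a>0$ and distinct real $\mu_a$. The **memoryless** teacher is the case $n=1$, $\mu_1=0$, $w_1=w^*$. We assume $s:=k-2n\ge1$. For a polynomial $f$, write $h_f=Cf(A)B$ and $h_f^*=\sum_a w_af(\mu_a)$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, matrix or list of coefficients, and $\|\cdot\|_2$ is the spectral norm.

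With whitened inputs of length $k$, the population loss is

$$\mathcal L=\tfrac12|r|^2,\qquad r(z)=\sum_{j<k}r_jz^j,\quad r_j=h_j-h_j^*.$$

We train by gradient flow, $\dot\theta=-\nabla\mathcal L$, and return to discrete steps in Remark 5.2. Fix any horizon $H\ge\max(k,d+n)$ and define the **extrapolation error**

$$\mathrm{Err}(\theta)=\max_{j<H}|h_j-h_j^*|.$$

By the Cayley–Hamilton theorem, it vanishes exactly when the model extrapolates to all lengths.

We call $\theta$ **symmetric** if $A=A^\top$ and $C=B^\top$. The flow preserves symmetry, because $(A,B,C)\mapsto(A^\top,C^\top,B^\top)$ is an isometry preserving $\mathcal L$. A symmetric point is **controllable** if no eigenvector of $A$ is orthogonal to $B$. Such points form an open set of full measure among symmetric points.

For a unit vector $e$, let $\mathcal D_e$ be the linear space of parameters for which $e$ is an eigenvector of both $A$ and $A^\top$, and $e^\top B=Ce=0$. The formulas

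$$\nabla_Bh_j=(CA^j)^\top,\quad \nabla_Ch_j=(A^jB)^\top,\quad \nabla_Ah_j=\sum_{l<j}(CA^l)^\top(A^{j-1-l}B)^\top \tag{1}$$

show that $\nabla h_j(\theta)\in\mathcal D_e$ whenever $\theta\in\mathcal D_e$. Hence $\mathcal D_e$ is invariant in both time directions, and the flow preserves controllability.

Let $\pi(z)=\prod_a(z-\mu_a)$. At a symmetric point of zero loss, $|\pi(A)B|^2=h_{\pi^2}=h^*_{\pi^2}=0$. So $B$ lies in the sum of the eigenspaces of $\mu_1,\dots,\mu_n$, and Lagrange interpolation shows that its components there have squared norms $w_a$. This is complementary slackness. The remaining eigenvalues $\mu_{n+1}\le\dots\le\mu_d$ of $A$ are the **slack eigenvalues**. Throughout, $a\le n$ indexes the teacher and $i>n$ indexes slack eigenvalues.

A symmetric initialization is **regular** if it is controllable and its flow converges to a zero-loss point $\theta^\infty$ whose matrix $A^\infty$ has distinct eigenvalues. For such a limit, define the polynomial $g$ and the exponent $\gamma$ by

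$$g(z)=\pi(z)^2\Big(1+\sum_a\frac{w_a}{(z-\mu_a)^2}\Big),\qquad E=\min_{\deg P<s}\max_i|1-g(\mu_i)P(\mu_i)|,\qquad \gamma=1-E. \tag{2}$$

For the memoryless teacher, $g(z)=z^2+w^*$.

Since $g>0$ on $\mathbb R$, a small positive constant $P$ gives $E<1$. If $d-n\ge k$ then $E>0$, because $1-gP$ is a nonzero polynomial of degree less than $k$. Conversely, $E>0$ forces $d-n>s$, since otherwise $P$ could interpolate $1/g$. We also need de la Vallée Poussin's alternation argument.

**Lemma 3.1.** *If $\deg P<s$ and the numbers $1-g(\mu_i)P(\mu_i)$ alternate in sign along $s+1$ increasing slack indices, then one of these numbers has modulus at most $E$.*

*Proof.* Otherwise, for a minimizer $P^*$ in (2), the polynomial $P^*-P$ strictly alternates in sign at $s+1$ points. Its degree is less than $s$, so this is impossible. ∎

## 4 A CONSERVATION LAW AMPLIFIES ASYMMETRY

We now describe the flow near a symmetric zero-loss point $\theta^\infty$ with distinct eigenvalues, assuming $d-n>s$. Put $\delta=|\theta-\theta^\infty|$. All estimates in this section hold for sufficiently small $\delta$, with constants independent of $\theta$.

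Choose orthonormal eigenvectors $\bar e_l$ of $A^\infty$ with $B^\infty=\sum_a\sqrt{w_a}\,\bar e_a$. Nearby, $A=V\operatorname{diag}(\lambda)V^{-1}$, where $\lambda_l$ and the unit columns of $V$ are real analytic and equal $\mu_l$ and $\bar e_l$ at $\theta^\infty$. Set

$$b=V^{-1}B,\quad c=(CV)^\top,\quad \rho_l=b_lc_l,\quad x_l=(b_l^2+c_l^2)^{1/2},\quad \bar\rho=\max_i|\rho_i|.$$

Then $h_f=\sum_l\rho_lf(\lambda_l)$. The first lemma relates the slack residues $\rho_i$ to the error and the gradient.

**Lemma 4.1.** *There is $\kappa_0>0$ such that the following hold near $\theta^\infty$.*

*(a) $\mathrm{Err}\asymp|r|+\bar\rho$.*

*(b) If $|r|<\kappa_0\bar\rho$, there are $s+1$ increasing slack indices along which $\rho_i$ alternates in sign and $|\rho_i|\ge\kappa_0\bar\rho$.*

*(c) $|r(\lambda_a)|+|r'(\lambda_a)|\lesssim|\nabla\mathcal L|$, and $|r|\,(|r|^{1/2}+\min_ix_i)\lesssim|\nabla\mathcal L|$.*

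*(d) $|r|\lesssim\bar\rho+|\nabla\mathcal L|$.*

*Proof.* (a) Let $y=\bar\rho+\sum_a(|\rho_a-w_a|+|\lambda_a-\mu_a|)$, so $y\lesssim\delta$. For $\deg f<H$,

$$h_f-h_f^*=\sum_i\rho_if(\mu_i)+\sum_a\big[(\rho_a-w_a)f(\mu_a)+w_a(\lambda_a-\mu_a)f'(\mu_a)\big]+O(|f|\delta y). \tag{3}$$

Hermite interpolation with degree less than $d+n$ isolates any one term on the right, which gives $\mathrm{Err}\asymp y$. Degree less than $2n$ suffices to separate the terms of the second sum from each other, which gives $y\lesssim|r|+\bar\rho$. Finally, $|r|\lesssim\mathrm{Err}$ and $\bar\rho\le y$.

(b) Let $\kappa_0<1$, and suppose that the residues with $|\rho_i|\ge\kappa_0\bar\rho$ have fewer than $s$ sign changes. Then some $P$ of degree less than $s$ satisfies $\rho_iP(\mu_i)>0$ at all these indices. We may take $\pm P$ monic with roots at midpoints of consecutive slack eigenvalues, so $P$ belongs to a fixed finite family. Apply (3) to $f=\pi^2P$, whose degree is less than $k$. This gives

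$$\bar\rho\lesssim|r|+\kappa_0\bar\rho+\delta y\lesssim(\kappa_0+\delta)\bar\rho,$$

with constants independent of $\kappa_0$. For small $\kappa_0$ and $\delta$ this is a contradiction.

(c, d) Differentiating $\mathcal L$ in $b_l,c_l,\lambda_l$ with $V$ held fixed gives

$$x_l|r(\lambda_l)|+|\rho_lr'(\lambda_l)|\lesssim|\nabla\mathcal L|.$$

Taking $l=a$ proves the first part of (c). If $s$ slack indices satisfy $x_i\ge\tau$, with $\tau\le1$, Hermite interpolation from $2n+s=k$ conditions gives

$$\tau|r|\lesssim|\nabla\mathcal L|. \tag{4}$$

In particular, (4) holds for $\tau=\min_ix_i$.

If $|r|<\kappa_0\bar\rho$, then (d) is immediate. In this case (b) and $x_i^2\ge2|\rho_i|$ allow $\tau=|r|^{1/2}$ in (4), which completes (c).

Otherwise $y\lesssim|r|$. Expanding $r(\mu_a)$ around $\lambda_a$,

$$|r|^2=h_r-h_r^*=\sum_i\rho_ir(\lambda_i)+O(|r||\nabla\mathcal L|+|r|^3).$$

The bound $|\rho_ir(\lambda_i)|\lesssim\bar\rho|r|$ proves (d). The bound $|\rho_ir(\lambda_i)|\le\bar\rho^{1/2}x_i|r(\lambda_i)|\lesssim|r|^{1/2}|\nabla\mathcal L|$ completes (c). ∎

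**Lemma 4.2.** *Gradient flow conserves $M=AA^\top-A^\top A+BB^\top-C^\top C$.*

*Proof.* For a symmetric matrix $X$,

$$\nabla\operatorname{tr}(XM)=2(XA-AX,\ XB,\ -CX). \tag{5}$$

This vector is tangent to the curve $(e^{\tau X}Ae^{-\tau X},e^{\tau X}B,Ce^{-\tau X})$, on which $\mathcal L$ is constant. It is therefore orthogonal to $\nabla\mathcal L$. ∎

The next lemma is the main step. It shows that each slack mode moves almost on a hyperbola $(b_i+c_i)(b_i-c_i)=m_i$. Complementary slackness requires the symmetric part $b_i+c_i$ to shrink, and this forces the antisymmetric part $b_i-c_i$ to grow. Write

$$\beta_i=1+\sum_a\frac{w_a}{(\mu_i-\mu_a)^2},\qquad m_i=\beta_i\,\bar e_i^\top M\bar e_i,\qquad \omega=|\nabla\mathcal L|+\delta|r|.$$

Let $Q$ be the quotient of $r$ on division by $\pi^2$, so $\deg Q<s$.

**Lemma 4.3.** *Fix $\kappa>0$ and suppose that $|m_i|\ge\kappa|M|>0$. Near $\theta^\infty$, with the neighborhood and constants depending on $\kappa$,*

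$$x_i^2=(1+O(\delta))\sqrt{4\rho_i^2+m_i^2}, \tag{6}$$

$$\dot b_i=-g(\mu_i)Q(\mu_i)\,c_i+O(\omega x_i),\qquad \dot c_i=-g(\mu_i)Q(\mu_i)\,b_i+O(\omega x_i). \tag{7}$$

The errors in (7) are proportional to the size of mode $i$ itself, even when other modes are far larger.

*Proof.* We first show that $\theta$ is close to a point where mode $i$ is disconnected, and then expand around that point.

Write $A=S+K$ with $S$ symmetric and $K$ antisymmetric, and write $B=u+v$, $C^\top=u-v$. Then $M=2(KS-SK)+2(uv^\top+vu^\top)$. In the orthonormal eigenbasis $e_l=\bar e_l+O(\delta)$ of $S$, with eigenvalues $\sigma_l$,

$$M_{ii}=4u_iv_i,\qquad K_{il}=\frac{u_iv_l+v_iu_l-M_{il}/2}{\sigma_i-\sigma_l}\quad(l\ne i). \tag{8}$$

Let $\xi=|u_i|+|v_i|+|M|$, so $\xi\lesssim\delta$. Obtain $\theta'\in\mathcal D_{e_i}$ by setting $u_i$, $v_i$, and row and column $i$ of $K$ to zero. By (8), $|\theta-\theta'|\lesssim\xi$. Hence any fixed smooth function $F$ with $F(\theta')=0$ satisfies

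$$F(\theta)=dF(\theta^\infty)[\theta-\theta']+O(\delta\xi). \tag{9}$$

The functions $b_i,c_i$ vanish on $\mathcal D_{e_i}$ near $\theta'$, and every $\nabla h_f$ is tangent to that space. So (9) applies to $b_i$, $c_i$, $\langle\nabla b_i,\nabla h_f\rangle$ and $\langle\nabla c_i,\nabla h_f\rangle$.

First-order eigenvector perturbation at $\theta^\infty$ gives, in the basis $\bar e_l$,

$$db_i=dB_i+\sum_a\frac{\sqrt{w_a}\,dA_{ia}}{\mu_i-\mu_a},\qquad dc_i=dC_i+\sum_a\frac{\sqrt{w_a}\,dA_{ai}}{\mu_i-\mu_a},\qquad d\lambda_a=dA_{aa}. \tag{10}$$

By (8), $K_{ia}=\sqrt{w_a}\,v_i/(\mu_i-\mu_a)+O(\delta\xi+|M|)$. Equations (9) and (10) now yield

$$b_i=u_i+\beta_iv_i+O(\delta\xi+|M|),\qquad c_i=u_i-\beta_iv_i+O(\delta\xi+|M|). \tag{11}$$

Thus $\xi\lesssim x_i+|M|$. Using $4u_iv_i=M_{ii}=\bar e_i^\top M\bar e_i+O(\delta|M|)$, we get

$$b_i^2-c_i^2=m_i+O\big(\delta(x_i^2+|M|)\big).$$

Since $|b_i^2-c_i^2|\le x_i^2$ and $|m_i|\ge\kappa|M|$, it follows that $|M|\lesssim x_i^2$, and hence $\xi\lesssim x_i$. The identity $x_i^4=4\rho_i^2+(b_i^2-c_i^2)^2$ then proves (6).

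For (7), write $r=f+f_0$ with $f=\pi^2Q$ and $\deg f_0<2n$. Treating these polynomials as fixed, $\nabla\mathcal L=\nabla h_f+\nabla h_{f_0}$. The remainder $f_0$ is determined by the values $r(\mu_a)$ and $r'(\mu_a)$, so $|f_0|\lesssim\omega$ by Lemma 4.1(c). By (9), it contributes $O(\omega\xi)$ to $\dot b_i$.

Since $f$ has a double zero at each $\mu_a$,

$$\nabla h_f=\sum_{l>n}f(\mu_l)(c_l\nabla b_l+b_l\nabla c_l)+\sum_aw_af''(\mu_a)(\lambda_a-\mu_a)\nabla\lambda_a+O(|f|\delta^2).$$

The differentials in (10), taken over all $i$ and $a$, involve disjoint sets of coordinates. The corresponding gradients are therefore orthogonal at $\theta^\infty$, where also $|\nabla b_i|^2=\beta_i$. Consequently

$$F=\langle\nabla b_i,\nabla h_f\rangle-\beta_if(\mu_i)c_i$$

has zero differential at $\theta^\infty$. It is linear in $f$, so (9) gives $F(\theta)=O(|r|\delta\xi)$. As $\beta_if(\mu_i)=g(\mu_i)Q(\mu_i)$, this proves the equation for $b_i$. The proof for $c_i$ is the same. ∎

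## 5 THE ERROR IS A FRACTIONAL POWER OF THE ASYMMETRY

Section 4 showed that all slack modes are driven by a single polynomial $Q$. With only $s$ coefficients, it cannot in general bring every mode to the point of its hyperbola where $\rho_i=0$. Some modes stop short and others overshoot, until their contributions cancel on the training window. Theorem 5.1 measures what remains outside that window.

**Theorem 5.1.** *Let $\bar\theta_0$ be a regular symmetric initialization with $E>0$. For every direction $\Delta$ outside a union of $d-n$ hyperplanes and all sufficiently small $\epsilon>0$, gradient flow from $\bar\theta_0+\epsilon\Delta$ converges to zero loss and satisfies*

$$\mathrm{Err}(\theta(t))\asymp\frac1{1+t}+\epsilon^\gamma\qquad\text{for all }t\in[0,\infty].$$

*Its limit satisfies $|B-C^\top|\gtrsim\epsilon^{\gamma/2}$. The constants do not depend on $\epsilon$ or $t$.*

*Proof.* Let $\bar\theta(t)\to\theta^\infty$ be the unperturbed flow, and put $\ell=\log(1/\epsilon)$.

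Apply (5) with $X=\bar e_i\bar e_i^\top$. The gradient of $m_i$ at $\bar\theta_0$ can vanish only if $\bar e_i$ is an eigenvector of the initial $A$ orthogonal to the initial $B$. Controllability excludes this. We require that $\Delta$ be orthogonal to none of these $d-n$ gradients. Since $M(\bar\theta_0)=0$ and $M$ is conserved, $|m_i|\asymp|M|\asymp\epsilon$ at all times. Lemma 4.3 therefore applies near $\theta^\infty$ with a fixed $\kappa$.

*Step 1: the errors in (7) are integrable.* By (6), $x_i^2\gtrsim\epsilon$. Since $\frac d{dt}|r|=-|\nabla\mathcal L|^2/|r|$, Lemma 4.1(c) gives

$$-\tfrac d{dt}|r|\gtrsim|r|(|r|+\epsilon),\qquad |\dot\theta|\lesssim-\tfrac d{dt}|r|^{1/2} \tag{12}$$

near $\theta^\infty$. The same holds for $\bar\theta$ with $\epsilon=0$.

Fix a large $t_0\ge1$, and note that $\theta(t_0)=\bar\theta(t_0)+O(\epsilon)$. The second inequality in (12) keeps both trajectories in the neighborhood for all $t\ge t_0$. Both converge to zero loss, with $|r(t)|\lesssim1/t$ and with path length $O(t^{-1/2})$ remaining after time $t$. For the perturbed flow, the first inequality also gives $\int_{t_0}^\infty|r|\,dt\lesssim\ell$.

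Next we compare the two limits. For any two bounded trajectories $\theta,\tilde\theta$, let $D=\theta-\tilde\theta$ and $G=\sum_jr_j\nabla^2h_j(\theta)$, and define $\tilde G$ likewise. Taylor expansion of each $h_j$ at both endpoints gives

$$\tfrac d{dt}|D|^2+2|r-\tilde r|^2=-(G+\tilde G)[D,D]+O\big((|r|+|\tilde r|)|D|^3\big). \tag{13}$$

For $\tilde\theta=\bar\theta$ the right side is $O(|D|^2/t)$, so $|D(t)|\lesssim\epsilon t^N$ for some constant $N\ge1$. Evaluate this at $t=\epsilon^{-1/(2N)}$ and add the remaining path lengths. This gives $|\theta(\infty)-\theta^\infty|\lesssim\epsilon^{1/(4N)}$, and so $\delta(t)\lesssim t^{-1/2}+\epsilon^{1/(4N)}$. Therefore

$$\int_{t_0}^\infty\omega\,dt\lesssim1+\epsilon^{1/(4N)}\ell\lesssim1. \tag{14}$$

*Step 2: reduction to polynomial approximation.* Let $z_i=\operatorname{arsinh}(2\rho_i/|m_i|)$. By (7), $\dot\rho_i=(-g(\mu_i)Q(\mu_i)+O(\omega))\,x_i^2$. By (6) and $\delta|Q|\lesssim\omega$,

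$$\dot z_i=-2g(\mu_i)Q(\mu_i)+O(\omega).$$

The point $\bar\theta(t_0)$ is symmetric and controllable, so its residues $\rho_i=b_i^2$ are positive. Hence $z_i(t_0)=\ell+O(1)$. Integrating and using (14), we obtain, uniformly in $t\in[t_0,\infty]$,

$$z_i(t)=\ell\,\big(1-g(\mu_i)P_t(\mu_i)\big)+O(1),\qquad P_t=\frac2\ell\int_{t_0}^tQ,\quad \deg P_t<s. \tag{15}$$

*Step 3: the lower bound.* By (2) and (15), $\max_i|z_i|\ge E\ell-O(1)$. Since $E>0$ and $|\rho_i|=\frac12|m_i|\sinh|z_i|$,

$$\bar\rho(t)\gtrsim\epsilon^{1-E}=\epsilon^\gamma\qquad(t\ge t_0).$$

By (6), $\chi=\sum_ix_i^2$ then satisfies $\chi\asymp\bar\rho$. Equation (7) and Lemma 4.1(d) give $|\dot\chi|\lesssim(\chi+\omega)\chi$, so $\frac d{dt}\chi^{-1}\lesssim1+\omega\chi^{-1}$. As $\chi(t_0)\asymp1$, Grönwall's inequality and (14) give $\chi\gtrsim1/t$. Lemma 4.1(a) now yields $\mathrm{Err}\gtrsim1/t+\epsilon^\gamma$.

*Step 4: the upper bound.* If $|r|\ge\kappa_0\bar\rho$, then $\mathrm{Err}\lesssim|r|\lesssim1/t$. Otherwise write $\bar\rho=\Lambda\epsilon^\gamma$. Lemma 4.1(b) provides $s+1$ indices along which $z_i$ alternates in sign and

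$$|z_i|\ge E\ell+\log\Lambda-O(1).$$

If $\Lambda$ exceeded a large constant, (15) would make $1-gP_t$ alternate at these eigenvalues with modulus greater than $E$. This contradicts Lemma 3.1. Hence $\mathrm{Err}\lesssim\bar\rho\lesssim\epsilon^\gamma$.

On $[0,t_0]$ the unperturbed trajectory is controllable and thus has positive loss. By continuity, $\mathrm{Err}(\theta(t))\asymp1$ there.

*Step 5: the final asymmetry.* At $t=\infty$ we have $r=0$, so Lemma 4.1(b) gives an index with $\rho_i\le-\kappa_0\bar\rho$. For this index, $|b_i-c_i|\ge x_i\gtrsim\epsilon^{\gamma/2}$. By (11), $b_i-c_i=2\beta_iv_i+O(\delta x_i+\epsilon)$. Therefore $|B-C^\top|\ge2|v_i|\gtrsim\epsilon^{\gamma/2}$. ∎

**Remark 5.2.** For each fixed small $\epsilon$, the conclusions about the limit also hold for GD with every sufficiently small step size $\eta$. Near $\theta^\infty$ a step lowers the loss by at least $\eta|\nabla\mathcal L|^2/2$. By Lemma 4.1(c), its length is then at most a constant times the decrease in $\mathcal L^{1/4}$. So GD converges to zero loss, with remaining path length $O(|r|^{1/2})$. Since GD tracks the flow on bounded time intervals, its limit tends to $\theta(\infty)$ as $\eta\to0$.

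## 6 ALMOST EVERY SYMMETRIC INITIALIZATION IS AFFECTED

Theorem 5.1 assumes regularity and $E>0$. We now remove both assumptions for the memoryless teacher, which we consider for the rest of the paper. We begin with convergence, which was a hypothesis in Cohen-Karlik et al. (2022).

**Lemma 6.1.** *Let $k\ge3$. From every symmetric initialization with $B\ne0$, gradient flow converges to a zero-loss point $\theta^\infty$, and*

$$|r|=O(1/t),\qquad |\theta-\theta^\infty|=O(t^{-1/2}),\qquad \int_0^\infty(|r_0|+|r_1|)\,dt<\infty.$$

*If initially $\|A\|_2\le R$ and $\mathcal L\le L_0<(w^*)^2/2$, the path length is bounded in terms of $k,w^*,R,L_0$, independently of $d$.*

*Proof.* Here $h_0=|B|^2$ and $r_j=h_j$ for $j\ge1$. Let $\Sigma=\sum_{j=1}^{k-1}r_j^2$. By (1),

$$\langle\nabla_A\mathcal L,A\rangle=\sum_jjr_j^2,\qquad B^\top\nabla_B\mathcal L=r_0h_0+\Sigma. \tag{16}$$

The first identity shows that $|A|$ does not increase, so $\Sigma\lesssim h_0^2$. The second reads $\dot h_0/2=h_0(w^*-h_0)-\Sigma$. It therefore confines $h_0$ to a compact subset of $(0,\infty)$. Since $\nabla_A\mathcal L$ has rank less than $k$, (16) also gives

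$$\Sigma\le\sqrt k\,\|A\|_2|\nabla\mathcal L|,\qquad |r_0|h_0\le\sqrt{h_0}\,|\nabla\mathcal L|+\Sigma.$$

Hence

$$\mathcal L\lesssim(1+\|A\|_2)|\nabla\mathcal L|, \tag{17}$$

with a constant depending only on $k$, $w^*$ and the range of $h_0$. It follows that $\mathcal L\to0$.

Once $|r|$ is below a threshold depending only on $k$ and $w^*$, we use two more consequences of (1):

$$B^\top(\nabla_A\mathcal L)B=r_1h_0^2+O(|r|^2),\qquad (AB)^\top(\nabla_A\mathcal L)B=h_0\Sigma+O(|r|^3).$$

Together with (16) and $|AB|^2=r_2$, these give

$$|r_0|+|r_1|\lesssim|\nabla\mathcal L|+|r|^2,\qquad \Sigma\lesssim|r|^{1/2}|\nabla\mathcal L|+|r|^3.$$

Thus $|r|^{3/2}+|r_0|+|r_1|\lesssim|\nabla\mathcal L|$, with constants depending only on $k$ and $w^*$. As in (12), the remaining path length is $O(|r|^{1/2})$, and the three stated estimates follow.

For the last claim, $\mathcal L\le L_0$ confines $h_0$ to $[w^*-\sqrt{2L_0},\,2w^*]$. If $\Lambda(t)$ is the path length so far, then $\|A\|_2\le R+\Lambda$, and (17) gives

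$$\tfrac d{dt}\log(1+R+\Lambda)\lesssim-\tfrac d{dt}\log\mathcal L.$$

This bounds $\Lambda$ until the threshold is reached. The previous paragraph bounds the rest. ∎

The flow could still favor limits with a degenerate spectrum. The next result rules this out.

**Proposition 6.2.** *Let $d\ge k\ge3$, and let $\mathcal N\subset\mathbb R^{d-1}$ have measure zero. For almost every symmetric initialization, the vector of slack eigenvalues of the limit lies outside $\mathcal N$.*

*Proof.* See the Supplementary. ∎

**Theorem 6.3.** *Let $d\ge k\ge3$ and $w^*>0$. Almost every symmetric initialization is regular and has $0<\gamma<1$. The conclusions of Theorem 5.1 therefore hold for almost every symmetric initialization and almost every direction $\Delta$.*

*Proof.* Controllability holds almost everywhere, and Lemma 6.1 gives convergence. Vectors of slack eigenvalues with a zero or repeated entry form a null set. If the entries are distinct and $E=0$, a polynomial of degree at most $k-3$ agrees with $1/g$ at $\mu_2,\dots,\mu_k$. The divided difference of $1/g$ at these $k-1$ points then vanishes. That divided difference is a nonzero rational function of the points, because $1/g$ is not a polynomial. Its zero set is null, and Proposition 6.2 completes the proof. ∎

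## 7 THE WORST EXPONENT

Theorem 6.3 shows that the error is almost never linear in the asymmetry. We now find how small the exponent can be. For $R>0$ and $q=\lfloor(k-1)/2\rfloor$, let

$$\gamma^*=1-\frac1{T_q(1+2w^*/R^2)}.$$

**Theorem 7.1.** *Let $d\ge k\ge3$ and $\zeta>0$.*

*(a) Every regular initialization with $\|A^\infty\|_2\le R$ has $\gamma\ge\gamma^*$.*

*(b) There is a nonempty open set of symmetric initializations that are regular and satisfy $\|A^\infty\|_2<R$ and $\gamma<\gamma^*+\zeta$.*

*(c) Initialize $A=R(Z+Z^\top)/\sqrt{8d}$, where $Z$ has independent standard Gaussian entries, and independently $B=C^\top\sim N(0,\sigma^2I/d)$. Assume $0<\sigma^2<2w^*/\sum_{j<k}R^{2j}$. As $d\to\infty$ with the other quantities fixed, $\gamma<\gamma^*+\zeta$ with probability tending to one.*

*Proof.* Consider

$$\psi(z)=\frac{T_q(1-2z^2/R^2)}{T_q(1+2w^*/R^2)}.$$

It has degree $2q\le k-1$ and equals $1$ when $z^2=-w^*$. Thus $\psi=1-gP$ with $\deg P<s$. On $[-R,R]$ we have $|\psi|\le1-\gamma^*$, which proves (a).

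Moreover, $\psi$ takes the values $\pm(1-\gamma^*)$ alternately at $2q+1\ge k-1=s+1$ points of $[-R,R]$. Fix $k-1$ consecutive such points. By Lemma 3.1, $\gamma<\gamma^*+\zeta$ whenever each of them has a slack eigenvalue sufficiently close to it.

For (b), take $A=\operatorname{diag}(0,\mu_2,\dots,\mu_d)$ and $B=C^\top=(\sqrt{w^*},0,\dots,0)^\top$. Choose the $\mu_i$ distinct, nonzero, inside $(-R,R)$, and with one close to each of the fixed points. This is a zero-loss point. Flows started near it have path length $O(|r|^{1/2})$, so their limits are also near it. The controllable symmetric points in a small neighborhood form the required set.

For (c), regularity holds almost surely by Theorem 6.3. By the standard results for Gaussian Wigner matrices (Anderson et al., 2010), $\|A\|_2\to R$ and the empirical spectrum tends to the semicircle law on $[-R,R]$, in probability. Also $h_0\to\sigma^2$. At initialization,

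$$\mathcal L\le\tfrac12(w^*)^2-w^*h_0+\tfrac12h_0^2\sum_{j<k}\|A\|_2^{2j}.$$

With probability tending to one, this is below a fixed $L_0<(w^*)^2/2$. Lemma 6.1 then bounds $|A^\infty-A|$ independently of $d$. By the Hoffman–Wielandt inequality, the squared displacements of the ordered eigenvalues sum to $O(1)$. So only $O(1)$ eigenvalues move by more than any fixed amount. Each neighborhood of one of the fixed points initially contains $\Omega(d)$ eigenvalues, and hence contains a slack eigenvalue in the limit. ∎

For $k=3$, formula (2) gives

$$\gamma=\frac{2(w^*+\min_i\mu_i^2)}{2w^*+\min_i\mu_i^2+\max_i\mu_i^2}.$$

For example, take $d=3$, $w^*=0.01$ and slack eigenvalues near $0.1$ and $0.9$. The model is stable, yet $\gamma\approx1/21$.

In general, $T_q(1+2w^*/R^2)=\cosh\big(2q\operatorname{arsinh}(\sqrt{w^*}/R)\big)$ and $1-1/\cosh y\le y^2/2$. Therefore

$$\gamma^*\le\frac{(k-1)^2w^*}{2R^2}.$$

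Length $k=3$ suffices under exact symmetry. A guarantee of error $O(\epsilon^\alpha)$ for all limits with $\|A^\infty\|_2\le R$ requires $k\ge1+R\sqrt{2\alpha/w^*}$ in the over-parametrized regime, and $\alpha=1$ is impossible for every $k\le d$.

## 8 CONCLUSIONS

We found the exact order at which the symmetric extrapolation guarantee degrades under perturbation. For a memoryless teacher and $d\ge k\ge3$, the error is almost always $\Theta(\epsilon^\gamma)$ with $\gamma<1$, and the exponent is determined by the slack eigenvalues. A conservation law does tie the asymmetry to its initial value, but it controls the product of the symmetric and antisymmetric parts of each mode. Complementary slackness then enlarges the latter.

The analysis has limits. Its constants depend on the initialization and need not be uniform in the width. For teachers with memory, regularity remains an assumption. For discrete GD, the admissible step size depends on $\epsilon$. Finally, initializations with $A$ a multiple of the identity are not controllable and fall in the exceptional null set. Formula (2) suggests that clustering the slack spectrum improves robustness, and proving a sharp rate for such residual initializations is a natural next step.

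## References

- G. Anderson, A. Guionnet and O. Zeitouni (2010). *An Introduction to Random Matrices.* Cambridge University Press.
- E. Cohen-Karlik, A. Ben David, N. Cohen and A. Globerson (2022). On the implicit bias of gradient descent for temporal extrapolation. *AISTATS.* arXiv:2202.04302.
- E. Cohen-Karlik, I. Menuhin-Gruman, R. Giryes, N. Cohen and A. Globerson (2023). Learning low dimensional state spaces with overparameterized recurrent neural nets. *ICLR.* arXiv:2210.14064.
- M. Emami, M. Sahraee-Ardakan, P. Pandit, S. Rangan and A. Fletcher (2021). Implicit bias of linear RNNs. *ICML.*
- U. Helmke and J. Moore (1994). *Optimization and Dynamical Systems.* Springer.
- A. Kamber and R. Parhi (2026). Large learning rates impair length generalization. arXiv:2611.35584.
- D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins and H. Tanaka (2021). Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. *ICLR.*
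- K. Kurdyka, T. Mostowski and A. Parusiński (2000). Proof of the gradient conjecture of R. Thom. *Annals of Mathematics* 152, 763–792.
- H. Matt and D. Stöger (2025). Linear regression with overparameterized linear neural networks: tight upper and lower bounds for implicit $\ell^1$-regularization. arXiv:2506.01143.
- Y. Slutzky, Y. Alexander, N. Razin and N. Cohen (2024). The implicit bias of structured state space models can be poisoned with clean labels. arXiv:2410.10473.
- J. Wind, V. Antun and A. Hansen (2023). Implicit regularization in AI meets generalized hardness of approximation in optimization: sharp results for diagonal linear networks. arXiv preprint.
- B. Woodworth et al. (2020). Kernel and rich regimes in overparametrized models. *COLT.*
- N. Xiong, L. Ding and S. Du (2024). How over-parameterization slows down gradient descent in matrix sensing: the curses of symmetry and initialization. *ICLR.*

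## Supplementary Material: Proof of Proposition 6.2

We work in the Euclidean space of symmetric parameters and consider controllable trajectories. We may assume that $\mathcal N$ is Borel. We show that negative curvature is negligible late in training, deduce that trajectories separate slowly, and conclude that the flow cannot collapse the slack block of $A$.

*Step 1: negative curvature.* Let $\nu(t)\ge0$ be the negative part of the least eigenvalue of the form $G$ in (13), restricted to symmetric directions. We claim that

$$\int_1^t\nu=o(\log t). \tag{18}$$

We use the theorem of Kurdyka et al. (2000): if a nonconstant gradient trajectory of a real analytic function converges to $\theta^\infty$, then $(\theta-\theta^\infty)/|\theta-\theta^\infty|$ converges.

Write $\delta=|\theta-\theta^\infty|$. Since $A^\infty B^\infty=0$, the vector $AB/\delta$ converges. The coefficients of $Q(z)=\sum_{j\ge2}r_jz^{j-2}$ are $r_j=(AB)^\top A^{j-2}(AB)$. Hence $Q/\delta^2$ converges to a polynomial $Q_\infty$ with $Q_\infty(0)\ge0$.

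Let $\mu\ne0$ be an eigenvalue of $A^\infty$, possibly repeated, and let $J$ index the eigenvalues $\lambda_j$ of $A(t)$ that tend to it. Let $\rho_j$ be the squared components of $B$ in an orthonormal eigenbasis, and put $\rho_J=\sum_{j\in J}\rho_j$. Differentiating the spectral projector of this cluster and using (1) gives

$$\dot\rho_J=-2\sum_{j\in J}\rho_j\Big[r(\lambda_j)+\sum_{l\notin J}\rho_l\frac{r(\lambda_j)-r(\lambda_l)}{(\lambda_j-\lambda_l)^2}\Big].$$

The eigenvalues tending to zero carry total mass $w^*+O(\delta)$, and all others carry mass $O(\delta^2)$. Therefore

$$\tfrac d{dt}\log\rho_J=-2(\mu^2+w^*)Q(\mu)+O(|r_0|+|r_1|+\delta|r|).$$

The error term is integrable by Lemma 6.1. We have $\rho_J>0$ by controllability, and $\rho_J\to0$. So $Q(\mu)$ cannot be eventually negative, and $Q_\infty(\mu)\ge0$.

Since $\delta^2=O(1/t)$, we conclude that $Q(A^\infty)\succeq-o(1/t)I$. Let $\Psi$ be the differential of $\theta\mapsto AB$ at $\theta^\infty$. For symmetric $D$,

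$$G[D,D]=2(\Psi D)^\top Q(A^\infty)(\Psi D)+O(|r_0|+|r_1|+\delta|r|)\,|D|^2.$$

This proves (18).

*Step 2: slow separation.* For each positive integer $N$, consider the controllable initializations whose trajectories satisfy, for all $t\ge1$,

$$|\theta|\le N,\quad |B|\ge\frac1N,\quad |r|\le\frac Nt,\quad \delta\le\frac N{\sqrt t},\quad \int_1^t\nu\le N+\frac{\log t}{16}.$$

By Lemma 6.1 and (18), these Borel sets cover all controllable initializations. Split each into finitely many Borel pieces on which the limits $\theta^\infty$ lie in a set of sufficiently small diameter, depending on $N$. It suffices to treat one piece $\mathcal U$.

Take $t_0$ large. Below, constants may depend on $N$ but not on $t_0$. For two trajectories from $\mathcal U$ and $t\ge t_0$, the difference $D$ is so small that the last term of (13) is at most $|D|^2/(8t)$. With $D_0=|D(t_0)|$, Grönwall's inequality gives

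$$|D(t)|^2+2\int_{t_0}^t|r-\tilde r|^2\le e^{2N}t^{1/4}D_0^2.$$

By Cauchy–Schwarz,

$$|D(t)|\lesssim t^{1/8}D_0,\qquad \int_t^{2t}|r-\tilde r|\lesssim t^{5/8}D_0. \tag{19}$$

*Step 3: the slack block.* Let $e=B/|B|$, $\Pi=I-ee^\top$ and $p=\Pi Ae$. Since $|AB|^2=r_2$, we have $|p|\lesssim t^{-1/2}$. Define orthogonal matrices $U(t)$ by

$$\dot U=\Omega U,\qquad \Omega=\dot ee^\top-e\dot e^\top,\qquad U(t_0)=I.$$

Then $U(t)e(t_0)=e(t)$, and $Y=U^\top\Pi A\Pi U$ is a symmetric operator on the fixed space $e(t_0)^\perp$. Direct differentiation gives

$$\dot Y=U^\top WU,\qquad W=\Pi\dot A\Pi-\dot ep^\top-p\dot e^\top,\qquad \dot e=-\Pi r(A)e.$$

The recursion $\Pi A^{j+1}e=\Pi A(\Pi A^je)+(e^\top A^je)p$ shows that each $\Pi A^je$ is a smooth matrix function of $\theta$ applied to $p$. By (1), it follows that $\Omega$ is linear in $r$ and linear in $p$, while $W$ is linear in $r$ and quadratic in $p$. In both cases the coefficients are smooth in $\theta$.

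In particular $|W|\lesssim t^{-2}$, so $Y(\infty)$ exists. Its eigenvalues are the slack eigenvalues of $\theta^\infty$.

For two trajectories from $\mathcal U$,

$$|\Omega-\tilde\Omega|\lesssim t^{-1/2}|r-\tilde r|+t^{-1}|D|.$$

Since $\frac d{dt}(\tilde U^\top U)=\tilde U^\top(\Omega-\tilde\Omega)U$, summing (19) over dyadic intervals gives $|U-\tilde U|\lesssim t^{1/8}D_0$. Similarly,

$$|\dot Y-\dot{\tilde Y}|\lesssim t^{-1}|r-\tilde r|+t^{-3/2}|D|+t^{-2}|U-\tilde U|,$$

and another dyadic summation gives

$$\int_{t_0}^\infty|\dot Y-\dot{\tilde Y}|\,dt\lesssim t_0^{-3/8}D_0.$$

Fix $t_0$ so large that this integral is at most $D_0/2$.

*Step 4: conclusion.* Let $\mathcal B$ be the set of time-$t_0$ positions of those trajectories from $\mathcal U$ whose slack eigenvalues lie in $\mathcal N$. For fixed $B\ne0$, the pair $(AB,\Pi A\Pi)$ gives linear coordinates for the symmetric matrix $A$. Slice $\mathcal B$ by fixing $B$ and $AB$. Two points of one slice satisfy $D_0=|Y(t_0)-\tilde Y(t_0)|$, so Step 3 gives

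$$|Y(\infty)-\tilde Y(\infty)|\ge\tfrac12|Y(t_0)-\tilde Y(t_0)|.$$

The slice is therefore a Lipschitz image of a set of symmetric operators on $B^\perp$ with ordered spectrum in $\mathcal N$. That set is null by Weyl's integration formula, so the slice is null. By Fubini's theorem, $\mathcal B$ is null. The time-$t_0$ flow map is a diffeomorphism onto its image, so the corresponding initializations also form a null set. A countable union over the pieces $\mathcal U$ completes the proof. ∎
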